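# A SHORT CONVERGENCE PROOF FOR BAMBI: VERTICAL FEDERATED BILEVEL OPTIMIZATION WITH CORRECTED STEPSIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

BAMBI solves bilevel problems in vertical federated learning (VFL) by estimating a Jacobian from finite differences of stochastic gradient descent (SGD) trajectories. Its main theorem asserts the rate $\mathcal O(1/\sqrt K)$ after $K$ upper-level iterations. That theorem is false as printed: with its stepsizes the Jacobian estimator tends to zero, and the method fails on a scalar example. We correct the statement and give a short proof of the claimed rate, under the same assumptions and with the same budget of $\mathcal O(\sqrt K)$ lower-level samples per iteration. The proof applies one contraction estimate to the difference of two trajectories. It uses no derivative of the SGD iterates, no Gaussian smoothing theory, and no Lyapunov function coupling the two levels.

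## 1 INTRODUCTION

Hyperparameter tuning and representation learning lead to bilevel optimization (BO). In VFL the features are divided among parties, which makes the second-order derivatives used in BO hard to compute. BAMBI (Anonymous, n.d., called "the source" below) avoids them with a zeroth-order (ZO) Jacobian estimator. Its Theorem 1 and Remark 1 claim the rate $\mathcal O(1/\sqrt K)$ for nonconvex-strongly-convex problems.

The estimator goes back to Sow et al. (2021), whose analysis is the closest earlier one. They restart the lower level at every iteration and assume that every sample loss is smooth and strongly convex. They differentiate the SGD trajectory, prove that this derivative is Lipschitz and approaches the true Jacobian, and then apply Gaussian smoothing estimates. The source follows this route and handles warm starts with the Lyapunov function and stepsizes of Chen et al. (2021). Its proof has seven lemmas and about seventy numbered equations. Recent work treats other settings, such as single-loop ZO methods (Rando & Vaiter, 2026), response oracles (Jiang & Bolognani, 2026), and deterministic unrolling (Zhang & Razaviyayn, 2026).

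In this paper, we compare the finite difference directly with its target. Their difference satisfies the same contraction as SGD, up to a small error. This is a finite-difference form of the observation of Iutzeler et al. (2024) that the derivative of SGD is an inexact SGD. Cancellation of noise between two lower-level sequences with common samples is also used by Aghasi et al. (2025). Our two-phase stepsizes follow Stich (2019), and the final descent argument follows Ghadimi & Lan (2013). The contributions are as follows.

- We prove a convergence bound for BAMBI from two lemmas. It covers constant and decreasing lower-level stepsizes, and requires strong convexity only of the expected loss.
- With corrected stepsizes and at least logarithmically many lower-level steps, we obtain the claimed rate. For a bounded number of ZO directions, we recover the source's bound term by term, up to constants.
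- We disprove the printed statement, so it cannot be proved without changes. Section 4.2 lists the changes that we make.

**Notations** Vectors carry the Euclidean norm and matrices the operator norm, so assumptions stated in the Frobenius norm imply ours. The constants $C,C_0,C_1,C_2$ depend only on the constants in Assumptions 1–3. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$.

## 2 PROBLEM FORMULATION

Each of $l$ parties owns one block of $x\in\mathbb R^p$ and one block of $y\in\mathbb R^q$. Together they solve
$$\min_x F(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),$$
where $f=\mathbb E_\zeta f(\cdot\,;\zeta)$, $g=\mathbb E_\xi g(\cdot\,;\xi)$ and $\inf F>-\infty$. We write $z=(x,y)$, $G=\nabla_yg$ and $J(x)=\partial y^*(x)/\partial x$. The hypergradient is
$$\nabla F(x)=\nabla_xf(x,y^*(x))+J(x)^\top\nabla_yf(x,y^*(x)).\tag{1}$$

## 3 THE BAMBI ALGORITHM

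The parties work synchronously, so we stack their blocks. Every batch consists of $B$ fresh independent samples, and a derivative evaluated on a batch is the average over its samples.

**Algorithm 1** One iteration of BAMBI from $(x^k,y^k)$, with smoothing parameter $\mu>0$.

1. Draw batches $\xi_0,\dots,\xi_{N-1},\zeta$ and directions $u_1,\dots,u_Q\sim\mathcal N(0,I_p)$, all independent.
2. For $x=x^k$ and for each $x=x^k+\mu u_j$, run
$$y_0(x)=y^k,\qquad y_{t+1}(x)=y_t(x)-\beta_tG(x,y_t(x);\xi_t),\quad 0\le t<N.\tag{2}$$
3. Compute $v=(v_x,v_y)=\nabla f(x^k,y_N(x^k);\zeta)$ and
$$h=v_x+\frac1Q\sum_{j=1}^Q\Big\langle\frac{y_N(x^k+\mu u_j)-y_N(x^k)}{\mu},v_y\Big\rangle u_j.$$
4. Set $x^{k+1}=x^k-\alpha h$ and $y^{k+1}=y_N(x^k)$.

This is the estimator defined in Eq. 4 of the source and analyzed in its Appendix D.1. We follow those definitions because its pseudocode misprints the perturbed update and its Eq. 5 displays only one party's share of the inner product. We allow $\beta_t$ to depend on $t$.

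## 4 THEORETICAL ANALYSIS

This section states the results. Appendix A contains the complete proofs.

### 4.1 CONVERGENCE ANALYSIS OF BAMBI

We use the following parts of the source's assumptions. As in its proofs, the variances are totals over all blocks.

**Assumption 1 (Lipschitz continuity)** *The maps $f,\nabla f,\nabla g,\nabla^2g$ have Lipschitz constants $\ell_{f,0},\ell_{f,1},\ell_{g,1},\ell_{g,2}>0$.*

**Assumption 2 (Strong convexity)** *Each function $g(x,\cdot)$ is $\mu_g$-strongly convex.*

**Assumption 3 (Bounded variance)** *The single-sample derivatives $\nabla f(z;\zeta)$, $\nabla g(z;\xi)$, $\nabla^2g(z;\xi)$ are unbiased, with variances at most $\sigma_f^2,\sigma_{g,1}^2,\sigma_{g,2}^2$.*

Let $L\ge1$ be the Lipschitz constant of $\nabla F$ provided by Appendix A.1. Put $\sigma_g^2=\sigma_{g,1}^2+\sigma_{g,2}^2$ and $\bar\beta=\min\{1/\ell_{g,1},\ \mu_g/(4\sigma_{g,2}^2)\}$. Throughout this subsection, Assumptions 1–3 hold and $\beta_0,\dots,\beta_N$ satisfy
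$$0<\beta_t\le\bar\beta,\qquad \beta_{t+1}\ge\beta_t(1-\mu_g\beta_t/4).\tag{3}$$
Every constant stepsize up to $\bar\beta$ qualifies. The last value $\beta_N$ is used only in the analysis. Define
$$\eta=\exp\Big(-\frac{\mu_g}2\sum_{t<N}\beta_t\Big)+\frac{\beta_N\sigma_g^2}B,\qquad \varepsilon=\eta+\mu^2p,\qquad s^2=\frac{\sigma_f^2}B+\frac pQ.$$

**Proof Sketch:** Lemma 1 shows that finite differences of $y_N$ are close to the linear map $J$. Lemma 2 converts this into bounds on the bias and mean squared error of $h$. The usual descent inequality then gives Theorem 1. The warm-start error enters these bounds multiplied by $\varepsilon$, so we only need it to stay bounded.

In both lemmas the starting point $(x^k,y^k)$ is fixed, and Eq. 2 defines $y_t(x)$ for every $x$.

**Lemma 1** *For all $x,w\in\mathbb R^p$, with $r=\|y^k-y^*(x)\|$,*
$$\mathbb E\|y_N(x)-y^*(x)\|^2\lesssim\eta(1+r^2),$$
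$$\mathbb E\|y_N(x+w)-y_N(x)-J(x)w\|^2\lesssim\|w\|^2\big(\eta(1+r^2)+\|w\|^2\big).$$

**Lemma 2** *With $D=\varepsilon(1+\|y^k-y^*(x^k)\|^2)$,*
$$\|\mathbb Eh-\nabla F(x^k)\|^2\lesssim D,\qquad \mathbb E\|h-\nabla F(x^k)\|^2\lesssim s^2+p(1+p/Q)D.$$

**Theorem 1** *Let $0<\alpha\le1/L$, $\Lambda=1+\alpha p(1+p/Q)$ and $V=F(x^0)-\inf F+\|y^0-y^*(x^0)\|^2$. For all $K,N,B,Q\ge1$ and $\mu>0$,*
$$S_K:=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(x^k)\|^2\le\frac{2V}{\alpha K}+C(\alpha s^2+\Lambda\varepsilon).\tag{4}$$

**Corollary 1** *Choose*
$$\alpha=\min\Big\{\frac1L,\frac2{\sqrt K}\Big\},\qquad \frac1{\beta_t}=\frac1{\bar\beta}+\frac{\mu_g}4\max\Big\{0,t-\frac N2\Big\},\qquad N\ge\frac{4\log(Q\sqrt K)}{\mu_g\bar\beta}.$$
*If $K\ge p^2$, or if $Q\le10$ (the practical range given in the source), then*
$$S_K\le\frac{2LV}K+\frac V{\sqrt K}+C\Big(\mu^2p^2+\frac{s^2}{\sqrt K}+(1+s^2)\frac{\sigma_g^2}{NB}\Big).\tag{5}$$
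*In the remaining case, Eq. 5 holds with $\Lambda$ in place of $1+s^2$.*

**Remark 1** *For fixed $p$ and $Q$, Eq. 5 gives $S_K=\mathcal O(1/\sqrt K)$ whenever $NB\ge\sqrt K$ and $\mu=\mathcal O(K^{-1/4})$. This includes the source's choice $\mu=\sqrt{Q/(qp^3K)}$. Its condition "$NB=\mathcal O(1/\sqrt K)$" must be read as a condition on $1/(NB)$. For $K\ge2$ one may also use the constant stepsize $\beta_t=2\log(Q\sqrt K)/(\mu_gN)$, which multiplies the last term of Eq. 5 by $\log(Q\sqrt K)$.*

### 4.2 COMPARISON WITH THE PRINTED THEOREM

After constants are merged, Theorem 1 of the source asserts
$$S_K\le\frac{\mathbb V^0}{K\min\{\hat\alpha_1,\hat\alpha_2\}}+\frac{\mathbb V^0}{\sqrt K}+C\Big(\delta_\mu^2+\frac{\tilde\sigma^2}{\sqrt K}+(1+\tilde\sigma^2)\frac{\sigma_{g,1}^2}{NBQ}\Big),\tag{6}$$
where $\mathbb V^0=F(x^0)+\|y^0-y^*(x^0)\|^2$, $\delta_\mu^2\asymp\mu^2qp^2/Q$ and $\tilde\sigma^2\asymp s^2+\delta_\mu^2$. Here $\hat\alpha_1$ is a constant, while $\hat\alpha_2$ is defined through $\alpha$ and is at least $8\alpha$. The prescribed stepsizes satisfy $\alpha=1/\sqrt K$ for large $K$, and $\beta_t\equiv\beta\lesssim(1+\tilde\sigma^2)\alpha/N$.

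To test this statement, fix a smooth compactly supported $\chi$ with $\chi=1$ on $[-1,1]$ and $|\chi'|\le1/2$. Let $\psi(y)=\int_0^y\chi$, and consider the noiseless scalar problem
$$f(x,y)=2+y-\cos x,\qquad g(x,y)=\tfrac12y^2-\psi(y)\sin x,\qquad x^0=y^0=0.\tag{7}$$

**Proposition 1** *Problem 7 satisfies the source's assumptions. For all $\alpha,\mu>0$, all $K,N,B,Q$ and all $\beta_t\in(0,1]$,*
$$S_K\ge\frac{(1-\tau)^2}4-\frac3{\alpha K}-5\alpha,\qquad\text{where }\ \tau=e^{-\mu^2/2}\Big(1-\prod_{t<N}(1-\beta_t)\Big).$$

We apply this with $\alpha=1/\sqrt K$ to explain the differences between Eqs. 5 and 6.

1. **The lower-level stepsize must change.** Take $Q=1$, $\mu=1/\sqrt K$ and the printed $\beta$. Then $\tau\le N\beta\to0$, however $N$ and $B$ depend on $K$. Hence $\liminf S_K\ge1/4$, while the right side of Eq. 6 tends to zero. This disproves the printed theorem.
2. **$N$ must grow.** For any stepsizes $\beta_t\le1/2$, we have $S_K\ge4^{-N-1}-8/\sqrt K$. The claimed rate therefore requires $N=\Omega(\log K)$. Ji et al. (2022) proved an obstruction of this kind for iterative differentiation.
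3. **The bias terms are not divided by $Q$.** For $\mu=1$ we have $\liminf S_K\ge(1-e^{-1/2})^2/4$ for every $Q$, whereas Eq. 6 would give $\mathcal O(1/Q)$. We also do not claim the division of $\sigma_{g,1}^2$ by $Q$, which is absent from the last line of the source's own proof (its Eq. 85).
4. **The initial gap includes $-\inf F$.** Otherwise, subtracting a constant from $f$ makes the right side of Eq. 6 negative. For nonnegative losses, $V\le\mathbb V^0$.

For bounded $Q$, the two bounds otherwise compare term by term, up to constants. Indeed, $s^2\lesssim\tilde\sigma^2$ and $\mu^2p^2\lesssim Q\delta_\mu^2$. Also $\sigma_g^2\lesssim\sigma_{g,1}^2$, because constants may depend on the variances, and we can take $\sigma_{g,2}=0$ when $\sigma_{g,1}=0$.

## 5 CONCLUSION AND DISCUSSION

With corrected parameters, BAMBI attains the rate $\mathcal O(1/\sqrt K)$, and the proof reduces to a contraction estimate for two SGD trajectories. The printed theorem fails because each inner loop is too short, in total stepsize, to respond to the perturbation of $x$. We have not optimized the dependence on the condition number, nor the factor $\Lambda$ when $Q$ is large and $K<p^2$. The source's label-privacy theorem is a separate result that we do not address.

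## REFERENCES

Alireza Aghasi, Jeongyeol Kwon, and Saeed Ghadimi. Optimal zeroth-order bilevel optimization. *arXiv:2510.03646*, 2025.

Anonymous. BAMBI: Vertical federated bilevel optimization with privacy-preserving and computation efficiency. Manuscript under double-blind review, n.d.

Tianyi Chen, Yuejiao Sun, and Wotao Yin. Tighter analysis of alternating stochastic gradient method for stochastic nested problems. *arXiv:2106.13781*, 2021.

Saeed Ghadimi and Guanghui Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

Saeed Ghadimi and Mengdi Wang. Approximation methods for bilevel programming. *arXiv:1802.02246*, 2018.

Franck Iutzeler, Edouard Pauwels, and Samuel Vaiter. Derivatives of stochastic gradient descent in parametric optimization. *arXiv:2405.15894*, 2024.

Kaiyi Ji, Mingrui Liu, Yingbin Liang, and Lei Ying. Will bilevel optimizers benefit from loops. *arXiv:2205.14224*, 2022.

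Zhisen Jiang and Saverio Bolognani. Bi-ZOL: Bilevel zeroth-order learning with nonsmooth responses. *arXiv:2609.08021*, 2026.

Marco Rando and Samuel Vaiter. ZOBA: An efficient single-loop zeroth-order bilevel optimization algorithm. *arXiv:2601.21836*, 2026.

Daouda Sow, Kaiyi Ji, and Yingbin Liang. On the convergence theory for Hessian-free bilevel algorithms. *arXiv:2110.07004*, 2021.

Sebastian U. Stich. Unified optimal analysis of the (stochastic) gradient method. *arXiv:1907.04232*, 2019.

Yuqian Zhang and Meisam Razaviyayn. Finite-inner-loop analysis for bilevel optimization. *arXiv:2612.06854*, 2026.

## A COMPLETE PROOFS OF SECTION 4

### A.1 CONVERGENCE ANALYSIS OF BAMBI

We first record three standard facts. The first also appears in Ghadimi & Wang (2018, Lemma 2.2).

**(a) Regularity.** The implicit function theorem, applied to $G(x,y^*(x))=0$, gives
$$\nabla G(x,y^*(x))\,(w,J(x)w)=0\quad\text{for all }w.\tag{8}$$
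Thus $J=-(\nabla_yG)^{-1}\nabla_xG$ has norm at most $\kappa=\ell_{g,1}/\mu_g$, and $y^*$ is $\kappa$-Lipschitz. Both factors of $J$ are bounded and Lipschitz in $x$. By Eq. 1, $J$ and $\nabla F$ are therefore bounded and Lipschitz, with constants $\lesssim1$.

**(b) Contraction.** Put $\gamma_t=\mu_g\beta_t/2$. The map $y\mapsto y-\beta_tG(x,y)$ is $(1-2\gamma_t)$-Lipschitz, since its derivative is symmetric with eigenvalues in $[0,1-2\gamma_t]$.

**(c) Noise.** The batch noise $n_t(z)=G(z;\xi_t)-G(z)$ has mean zero, and
$$\mathbb E\|n_t(z)\|^2\le\frac{\sigma_{g,1}^2}B,\qquad\mathbb E\|n_t(z')-n_t(z)\|^2\le\frac{\sigma_{g,2}^2}B\|z'-z\|^2.$$
For one sample, the second bound follows by integrating $\nabla n_t$ along the segment and applying Jensen's inequality. Averaging independent samples divides the variance by $B$.

**Proof of Lemma 1** We may take $w\ne0$. Write $y_t=y_t(x)$, $z_t=(x,y_t)$, $z_t'=(x+w,y_t(x+w))$ and
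$$\omega=(w,J(x)w),\qquad e_t=y_t(x+w)-y_t-J(x)w.$$
Then $z_t'=z_t+\omega+(0,e_t)$ and $\|\omega\|\lesssim\|w\|$. Set $a_t=\mathbb E\|y_t-y^*(x)\|^2$ and $b_t=\mathbb E\|e_t\|^2/\|w\|^2$. By (b) and (c),
$$a_{t+1}\le(1-2\gamma_t)a_t+\beta_t^2\sigma_{g,1}^2/B.\tag{9}$$

Subtracting the updates of the two trajectories gives
$$e_{t+1}=\underbrace{e_t-\beta_t[G(z_t')-G(z_t+\omega)]}_{T_1}-\beta_t\underbrace{[G(z_t+\omega)-G(z_t)]}_{T_2}-\beta_t\underbrace{[n_t(z_t')-n_t(z_t)]}_{T_3}.$$
By (b), $\|T_1\|\le(1-2\gamma_t)\|e_t\|$. By Eq. 8,
$$\|T_2\|=\Big\|\int_0^1\big[\nabla G(z_t+\lambda\omega)-\nabla G(x,y^*(x))\big]\omega\,d\lambda\Big\|\le\ell_{g,2}\|\omega\|\big(\|y_t-y^*(x)\|+\|\omega\|\big).$$
Convexity of the square gives
$$\|T_1-\beta_tT_2\|^2\le(1-2\gamma_t)\|e_t\|^2+(\beta_t/\mu_g)\|T_2\|^2.$$
By (c), given the earlier batches, $T_3$ has mean zero and second moment at most $2\sigma_{g,2}^2(\|\omega\|^2+\|e_t\|^2)/B$. Since $2\beta_t^2\sigma_{g,2}^2\le\gamma_t$, we obtain, for some $C_0\ge1$,
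$$b_{t+1}\le(1-\gamma_t)b_t+C_0\gamma_t\big(a_t+\|w\|^2+\gamma_t\sigma_g^2/B\big).\tag{10}$$

Add $C_0$ times Eq. 9 to Eq. 10. The sum $W_t=b_t+C_0a_t$ satisfies
$$W_{t+1}\le(1-\gamma_t)W_t+C_1\gamma_t\big(\|w\|^2+\gamma_t\sigma_g^2/B\big).$$
Condition 3 says that $2\gamma_t(1-\gamma_t)+\gamma_t^2\le2\gamma_{t+1}$. Induction therefore gives
$$W_t\le W_0\prod_{i<t}(1-\gamma_i)+C_1\big(\|w\|^2+2\gamma_t\sigma_g^2/B\big).$$
As $W_0\le\kappa^2+C_0r^2$, we conclude that $a_N+b_N\lesssim\eta(1+r^2)+\|w\|^2$. This proves the second claim. The first follows by letting $w\to0$, because $a_N$ does not depend on $w$. ∎

**Proof of Lemma 2** Write $x=x^k$, $J=J(x)$ and
$$e(u)=\frac{y_N(x+\mu u)-y_N(x)}\mu-Ju.$$
Apply Lemma 1 at the point $x+\mu u'$ with $w=\mu(u-u')$. Since $y^*$ and $J(\cdot)$ are Lipschitz and $\eta\lesssim1$, for fixed $u,u'$ we get
$$\mathbb E\|e(u)-e(u')\|^2\lesssim\|u-u'\|^2\big(D+\mu^2\|u\|^2+\mu^2\|u'\|^2\big).\tag{11}$$

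Let $\mathbb E_u$ denote the average over $u\sim\mathcal N(0,I_p)$ with all batches fixed. We use the Gaussian moments $\mathbb E_u\langle c,u\rangle^2\|u\|^2=(p+2)\|c\|^2$ and $\mathbb E_u\|u\|^{2i}\lesssim p^i$ for $i\le3$. The vector $v$ does not depend on the directions, $e(u)$ does not depend on $\zeta$, and $\mathbb E_\zeta\|v\|^2\le\ell_{f,0}^2+\sigma_f^2$.

Put $X(u)=\langle Ju+e(u),v_y\rangle u$ and $m=\mathbb E_u[\langle e(u),v_y\rangle u]$. Then $\mathbb E_uX=J^\top v_y+m$, so
$$h-\nabla F(x)=\big[v_x+J^\top v_y-\nabla F(x)\big]+m+\frac1Q\sum_{j=1}^Q\big[X(u_j)-\mathbb E_uX\big].$$

*First term.* By Eq. 1 it equals $[I,\ J^\top]\big(v-\nabla f(x,y^*(x))\big)$. By Lemma 1 and Assumptions 1 and 3, its mean has squared norm $\lesssim D$, and its second moment is $\lesssim D+\sigma_f^2/B$.

*Second term.* We use a standard symmetrization. For a fixed unit vector $c$, the reflection $u'=u-2\langle c,u\rangle c$ preserves the law and the norm of $u$, and changes the sign of $\langle c,u\rangle$. Hence
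$$\langle c,m\rangle=\tfrac12\mathbb E_u\big[\langle c,u\rangle\langle e(u)-e(u'),v_y\rangle\big].$$
By Cauchy–Schwarz, Eq. 11 and $\mu^2p\le D$,
$$\mathbb E\langle c,m\rangle^2\lesssim\mathbb E\|e(u)-e(u')\|^2\lesssim\mathbb E_u\big[\langle c,u\rangle^2(D+\mu^2\|u\|^2)\big]\lesssim D.$$
Taking $c$ parallel to $\mathbb Em$ gives $\|\mathbb Em\|^2\lesssim D$. Summing over an orthonormal basis gives $\mathbb E\|m\|^2\lesssim pD$.

*Third term.* Given the batches, its summands are independent and centered. It therefore has mean zero and second moment at most $\mathbb E\|X(u)\|^2/Q$. Since $e(0)=0$, Eq. 11 with $u'=0$ gives
$$\mathbb E\|X(u)\|^2\lesssim(p+2)\,\mathbb E\|J^\top v_y\|^2+\mathbb E_u\big[\|u\|^4(D+\mu^2\|u\|^2)\big]\lesssim p+p^2D.$$

Adding the three estimates proves both claims. ∎

**Proof of Theorem 1** Since $\nabla F$ is bounded, Eq. 4 is immediate if $\alpha s^2>1$. Assume $\alpha s^2\le1$, and put $R_k=1+\mathbb E\|y^k-y^*(x^k)\|^2$.

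Condition on $(x^k,y^k)$. Smoothness of $F$ and $L\alpha\le1$ give
$$\begin{aligned}\mathbb EF(x^{k+1})-F(x^k)&\le-\alpha\langle\nabla F(x^k),\mathbb Eh\rangle+\frac\alpha2\|\mathbb Eh\|^2+\frac{L\alpha^2}2\mathbb E\|h-\mathbb Eh\|^2\\&\le-\frac\alpha2\|\nabla F(x^k)\|^2+\frac\alpha2\|\mathbb Eh-\nabla F(x^k)\|^2+\frac{L\alpha^2}2\mathbb E\|h-\nabla F(x^k)\|^2.\end{aligned}$$
For the next warm start, (a) gives
$$\|y^{k+1}-y^*(x^{k+1})\|\le\|y_N(x^k)-y^*(x^k)\|+\kappa\alpha\|\nabla F(x^k)\|+\kappa\alpha\|h-\nabla F(x^k)\|.$$
Apply Lemmas 1 and 2 to these two displays and take full expectations. Since $\alpha\le1$ and $\alpha s^2\le1$, there is a constant $C_2$ such that
$$\mathbb E\|\nabla F(x^k)\|^2\le\frac2\alpha\mathbb E\big[F(x^k)-F(x^{k+1})\big]+C_2(\alpha s^2+\Lambda\varepsilon R_k),\tag{12}$$
$$R_{k+1}\le C_2(1+\Lambda\varepsilon R_k).$$

If $C_2\Lambda\varepsilon>1/2$, Eq. 4 again follows from the boundedness of $\nabla F$. Otherwise $R_{k+1}\le C_2+R_k/2$, and so $R_k\le2C_2+2^{-k}R_0$. Averaging Eq. 12 over $k$ yields
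$$S_K\le\frac{2(F(x^0)-\inf F)}{\alpha K}+C_2\alpha s^2+C_2(2C_2+2)\Lambda\varepsilon+\frac{\|y^0-y^*(x^0)\|^2}K.$$
This implies Eq. 4. ∎

**Proof of Corollary 1** The schedule satisfies $1/\beta_{t+1}\le1/\beta_t+\mu_g/4$, which implies Condition 3. It also satisfies $\sum_{t<N}\beta_t\ge N\bar\beta/2$ and $\beta_N\le8/(\mu_gN)$. Hence
$$\varepsilon\le\frac1{Q\sqrt K}+\frac{8\sigma_g^2}{\mu_gNB}+\mu^2p.$$
As before, the claim is immediate unless $\alpha s^2\le1$. In that case $\Lambda\le3p$, so
$$\Lambda\varepsilon\lesssim\frac{s^2}{\sqrt K}+\Lambda\frac{\sigma_g^2}{NB}+\mu^2p^2.$$
Insert this and $2/\alpha\le2L+\sqrt K$ into Eq. 4. Finally, $\Lambda\le3(1+s^2)$ if $K\ge p^2$, and $\Lambda\le3p\le30s^2$ if $Q\le10$. The constant stepsize of Remark 1 makes the exponential in $\eta$ equal to $1/(Q\sqrt K)$, and the same substitution applies. ∎

### A.2 ANALYSIS OF THE COUNTEREXAMPLE

**Proof of Proposition 1** The function $\psi$ and all its derivatives are bounded, $\partial_y^2g\ge1/2$, and $f$ is nonconvex in $x$. Thus the assumptions hold with zero variances. For $|y|\le1$ we have $G(x,y)=y-\sin x$. Hence $y^*(x)=\sin x$ and $F(x)=2+\sin x-\cos x$.

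Every lower-level step is a convex combination of points in $[-1,1]$. Therefore
$$y_N(x)=(1-\theta)y^k+\theta\sin x,\qquad\theta=1-\prod_{t<N}(1-\beta_t).$$
Since $\mathbb E[u\sin(x+\mu u)]=\mu e^{-\mu^2/2}\cos x$, the conditional mean of $h$ is $\Phi'(x^k)$, where $\Phi(x)=\tau\sin x-\cos x$. So BAMBI runs unbiased SGD on $\Phi$.

We have $|h|\le1+\frac1Q\sum_ju_j^2$, which gives $\mathbb Eh^2\le6$. Also $|\Phi|,|\Phi''|\le\sqrt2$. Thus
$$\mathbb E\Phi(x^{k+1})\le\mathbb E\Phi(x^k)-\alpha\,\mathbb E\Phi'(x^k)^2+3\sqrt2\,\alpha^2,$$
and summing gives
$$\frac1K\sum_{k<K}\mathbb E\Phi'(x^k)^2\le\frac3{\alpha K}+5\alpha.$$
Finally, $F'-\Phi'=(1-\tau)\cos x$ and $\Phi'-\tau F'=(1-\tau)\sin x$. At every point, therefore,
$$(1-\tau)^2=(F'-\Phi')^2+(\Phi'-\tau F')^2\le4F'^2+4\Phi'^2.$$
Averaging over the iterates proves the claim. ∎

The example extends to any number of parties. Give each further party $i$ scalar variables $x_i,y_i$ and add $y_i^2/2$ to $g$. Neither $F$ nor the updates of the first party change.
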